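\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}

\title{Finite-Budget Accuracy of PDE Bounds in Active Simple Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mandal and Vijayan bound the optimal exponent $e^*$ of Active Simple Hypothesis Testing (ASHT) through concave and convex relaxations of a Hamilton--Jacobi equation. We ask whether these relaxations also control the error probability at a finite budget $T$, as Chernoff's bound does. For any number of hypotheses, we show that every concave relaxation holds up to a polynomial factor in $T$. Relaxations of both kinds hold up to a factor $\exp(O(T^{1/3}))$, uniformly over instances of a given size with bounded likelihood ratios. These orders are optimal. In particular, with three hypotheses the least error probability can exceed $e^{-Te^*}$ by any prescribed power of $T$, even when the upper and lower relaxations agree. The bounds follow from a finite-budget comparison principle for piecewise affine viscosity sub- and supersolutions.
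\end{abstract}

\section{Introduction}
An ASHT instance consists of $m$ known channels, one of which is in use. A controller probes this channel $T$ times, choosing each input in the light of earlier outputs, and then names the channel. Its least worst-case error probability $P^*(T)$ decays with an exponent $e^*$, which is a value of the viscosity solution of a Partial Differential Equation (PDE) \cite{vijayan}. Mandal and Vijayan \cite{mv} estimate this value by replacing the initial datum or the Hamiltonian with a convex or concave function, and solving the relaxed equation by Hopf's formulae.

Without control, the exponent nearly determines the error probability. Chernoff's bound gives $P^*(T)\le (m-1)e^{-Te^*}$ for every $T$, and this is tight up to a polynomial factor. It is natural to ask how much of this survives in the PDE approach: \emph{how accurately does a Hopf relaxation bound the error probability itself?}

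We determine the order of this accuracy. Let $L\le e^*\le U$ be the best bounds that the relaxations can give; they are made explicit in \eqref{LU}. We prove that for every instance and every $T\ge2$,
\begin{equation}\label{main}
TL-\min\{C_1\log T,\;C_0T^{1/3}\}\;\le\;-\log P^*(T)\;\le\;TU+C_0T^{1/3}.
\end{equation}
Here $C_1$ depends on the instance, while $C_0$ depends only on its size and a bound on its likelihood ratios. None of the three error terms can be reduced in order, even when $L=U$, and $C_1$ cannot be made uniform. Thus Chernoff's inequality fails for three actively tested hypotheses. Whenever $e^*=L$, however, it fails by at most a polynomial factor.

\section{Problem Formulation}
There are $m\ge2$ hypotheses, a set $\mathcal A$ of $K$ actions and a finite output alphabet $\mathcal Y$. Under hypothesis $i$, action $a$ returns a fresh sample from a distribution $P^i_a$ with full support on $\mathcal Y$. A policy $\pi$ selects $T$ actions causally, possibly at random, and then reports $\hat i_T\in[m]$.

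\begin{defn}
The \textbf{optimal error probability} and the \textbf{optimal exponent} are
\[
P^*(T)=\min_\pi\max_{i\in[m]}\mathbb P_{i,\pi}(\hat i_T\ne i),
\qquad e^*=\liminf_{T\to\infty}-\frac{\log P^*(T)}{T}.
\]
The \textbf{log-likelihood ratio bound} of the instance is $\beta=\max_{a,y,i,j}\log\bigl(P^i_a(y)/P^j_a(y)\bigr)$.
\end{defn}

We write $\Delta$ for the probability simplex in $\R^m$, and $x_{(2)}$ for the second smallest coordinate of $x$. Our aim is to bound $-\log P^*(T)$ beyond its linear term.

\section{Related Work}
For $m=2$, the exponent is the largest Chernoff information of a single action \cite{hayashi,nav}, and repeating that action gives $P^*(T)\le e^{-Te^*}$. For $m\ge3$, \cite{nav} showed that adaptivity can raise the exponent, and \cite{kth} expressed $e^*$ as a limit of multi-stage bounds. It was shown in \cite{vijayan} that $e^*=V(0,1)$, where $V$ is the viscosity solution of
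\begin{equation}\label{pde}
\partial_tV+H(\nabla V)=0,\qquad V(x,0)=x_{(2)}.
\end{equation}
Here $H=\min_aH_a$. We only use that each $H_a$ is finite and convex on $\R^m$, and that
\[
H_a(p)=\log\sum_{y}\prod_{i}P^i_a(y)^{p_i}\qquad\text{when }\textstyle\sum_ip_i=1.
\]

The bounds of \cite{mv} come from two constructions. The first writes $x_{(2)}$ as a difference of convex functions, linearizes one part and applies the Hopf formula \cite{be}. The second replaces $H$ by $\sum_aw_aH_a$ or by $H^{**}$ and applies the Hopf--Lax formula. Both yield statements about exponents only.

The dynamic program behind \eqref{pde} is a monotone approximation scheme. The general error estimates for such schemes \cite{cl} correspond, in our scaling, to an error of order $\sqrt T$ in $\log P^*(T)$. The general rate for Blackwell approachability \cite{blackwell}, on which an algorithm of \cite{vijayan} is based, has the same order. Logarithmic corrections are known for the related vanishing viscosity limit when the Hamiltonian is uniformly convex \cite{cg,cd}, but our $H$ is in general not convex.

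Our proof uses sup- and inf-convolutions \cite{ll} and a covering theorem of Hoffman \cite{hoffman}. One of our two penalty functions is the hyperbolic cosine familiar from balancing games \cite{spencer}. The other comes from the ground state of an interval, and leads to the cube-root balance familiar from trapping problems \cite{dv}. The new step is to centre these penalties at finitely many gradients supplied by the covering theorem. The sensors in Section~\ref{sharp} are those of the example in \cite{nav}.

\section{Preliminaries}
Let $\ell_{ay}\in\R^m$ have coordinates $-\log P^i_a(y)$. Define
\begin{equation}\label{dp}
u(x,0)=e^{-x_{(2)}},\qquad u(x,n)=\min_a\sum_y u(x+\ell_{ay},n-1).
\end{equation}
For a deterministic policy and an output word $\omega$, put $X(\omega)=\sum_t\ell_{a_ty_t}$. Then $\omega$ has probability $e^{-X_i(\omega)}$ under hypothesis $i$.

\begin{fact}\label{bayes}
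$u(0,T)/m\le P^*(T)\le (m-1)\,u(0,T)$.
\end{fact}
Indeed, $u(0,T)$ is the minimum of $\sum_\omega e^{-X_{(2)}(\omega)}$ over deterministic policies. The sum of the $m$ error probabilities is minimized by a deterministic policy with the maximum likelihood decision. Each word then contributes all of its likelihoods except the largest.

We work in space-time, with points $z=(x,t)$, gradients $q=(p,\tau)$ and steps $v_{ay}=(\ell_{ay},-1)$. Put
\[
Z_a(q)=\sum_ye^{-q\cdot v_{ay}}.
\]
This function is convex, and it equals $e^{\tau+H_a(p)}$ when $\sum_ip_i=1$.

The superdifferential $D^+W(z)$ is the set of $q$ such that $W(z+h)\le W(z)+q\cdot h+o(|h|)$. The subdifferential $D^-W(z)$ is defined by the reverse inequality.

\begin{defn}
Let $W:\R^{m+1}\to\R$ be continuous and piecewise affine with finitely many pieces, and let $W(x+c\mathbf 1,t)=W(x,t)+c$ for all $c\in\R$. We call $W$ a \textbf{polyhedral subsolution} if $W(x,0)\le x_{(2)}$ and $\tau+H(p)\le0$ on every $D^+W(z)$. We call it a \textbf{polyhedral supersolution} if $W(x,0)\ge x_{(2)}$ and $\tau+H(p)\ge0$ on every $D^-W(z)$.\footnote{Including $t\le0$ is no restriction. A subsolution for $t>0$ extends to $t<0$ as $W(x,0)+b|t|$, and a supersolution as $W(x,0)-b|t|$, for large $b$.}
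\end{defn}

No convexity of $W$ is assumed. The nonempty sets $D^\pm W(z)$ form a finite family of polytopes, all contained in the convex hull $\Gamma$ of the gradients of $W$.

We need Hoffman's covering theorem with a bound on the number of points, so we include a proof.

\begin{proposition}[cf.\ \cite{hoffman}]\label{cover}
Let a polytope $D$ with $N$ facets be the union of closed convex sets $S_1,\dots,S_K$. There is a set $\mathcal R\subset D$ of at most $2^{K+N}$ points such that $D=\bigcup_a\operatorname{conv}(\mathcal R\cap S_a)$.
\end{proposition}
\begin{proof}
We may assume that $\dim D\ge1$. Let $\mathcal F$ consist of the nonempty $S_a$ and the facets of $D$. For each nonempty subfamily $\mathcal G$ with a common point, choose such a point $r(\mathcal G)$. These points form $\mathcal R$.

For $q\in D$, let $\mathcal G(q,t)$ be the members of $\mathcal F$ within distance $t$ of $q$. By compactness there is $\eta>0$ such that $\mathcal G(q,t)$ has a common point for all $q\in D$ and $t\le\eta$. Define
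\[
\Phi(q)=\frac1\eta\int_0^\eta r(\mathcal G(q,t))\,dt .
\]
The integrands for $q$ and $q'$ differ on a set of measure at most $|\mathcal F||q-q'|$, so $\Phi$ is continuous. If $q\in S\in\mathcal F$, then $\Phi(q)\in\operatorname{conv}(\mathcal R\cap S)$.

In particular, $\Phi$ maps every facet into itself. The linear homotopy from the identity to $\Phi$ therefore preserves the relative boundary of $D$, so $\Phi$ has degree one and is onto. Every $q$ lies in some $S_a$, and the claim follows.
\end{proof}

\section{Bounds on the Error Probability}
\subsection{A comparison principle at finite budget}
We first show that the viscosity inequalities, when they hold on a whole polytope, hold with slack.

\begin{lemma}\label{slack}
Let $D\subset\R^{m+1}$ be a polytope with $N$ facets. Suppose that $|(q-r)\cdot v_{ay}|\le B$ for all $q,r\in D$ and all $a,y$.

(a) Assume $\min_aZ_a\le1$ on $D$. There are a set $\mathcal R\subset D$ with $|\mathcal R|\le2^{K+N}$ and constants $M_1<\infty$ and $M_2=4e^B|\mathcal R|$ with the following property. For each $q\in D$ there are $a\in\mathcal A$ and $r\in\mathcal R$ such that
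\begin{equation}\label{subslack}
\sum_y\exp\Bigl(-q\cdot v_{ay}+\frac{|(q-r)\cdot v_{ay}|^k}{M_k}\Bigr)\le1,\qquad k=1,2.
\end{equation}

(b) Assume $\min_aZ_a\ge1$ on $D$. For each $a$ there is $r\in D$ such that, for all $q\in D$,
\begin{equation}\label{superslack}
\sum_y\exp\Bigl(-q\cdot v_{ay}-\frac{|(q-r)\cdot v_{ay}|^2}{2(1+B)^2}\Bigr)\ge1.
\end{equation}
\end{lemma}
\begin{proof}
(a) Apply Proposition~\ref{cover} to $S_a=\{q\in D:Z_a(q)\le1\}$. Given $q$, there is an action $a$ for which $q$ is a convex combination $\sum_i\lambda_ir_i$ of distinct points $r_i\in\mathcal R\cap S_a$. Number them so that $\lambda_1\ge1/|\mathcal R|$, and take $r=r_1$.

Fix $y$, and put $b_i=(q-r_i)\cdot v_{ay}$ and $\sigma_y^2=\sum_i\lambda_ib_i^2$. Since $\sum_i\lambda_ib_i=0$ and $e^{-B}B^2/2\le1$,
\[
\sum_i\lambda_ie^{b_i}\ge1+e^{-B}\sigma_y^2/2\ge\exp(e^{-B}\sigma_y^2/4).
\]
Multiplying by $e^{-q\cdot v_{ay}}$ and summing over $y$ gives
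\[
1\ge\sum_i\lambda_iZ_a(r_i)\ge\sum_y\exp\bigl(-q\cdot v_{ay}+e^{-B}\sigma_y^2/4\bigr).
\]
The case $k=2$ follows from $\sigma_y^2\ge b_1^2/|\mathcal R|$.

For $k=1$, let $\rho$ be the least nonzero value of $|(r'-r'')\cdot v_{a'y'}|$ over $r',r''\in\mathcal R$ and all $a',y'$. Put $\rho=1$ if there is none. Then
\[
\sigma_y^2=\sum_{i<j}\lambda_i\lambda_j(b_i-b_j)^2
\ge\lambda_1\rho\sum_j\lambda_j|b_j-b_1|\ge\frac{\rho\,|b_1|}{|\mathcal R|},
\]
so $M_1=M_2/\rho$ suffices.

(b) Let $r$ minimize $Z_a$ on $D$, and put $b_y=(q-r)\cdot v_{ay}$. First-order optimality gives $\sum_ye^{-r\cdot v_{ay}}b_y\le0$. For $|b|\le B$ we have
\[
\exp\bigl(-b-b^2/(2(1+B)^2)\bigr)\ge1-b.
\]
This is trivial for $b\ge1$, and otherwise follows from Taylor's formula for $\log(1-b)$. Hence the sum in \eqref{superslack} is at least $\sum_ye^{-r\cdot v_{ay}}(1-b_y)\ge Z_a(r)\ge1$.
\end{proof}

The next two penalties have curvature that is matched by linear and by quadratic slack, respectively.

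\begin{lemma}\label{penalty}
Let $B\ge1$, $M\ge8B$ and $0<\epsilon\le1$. Define
\[
\varphi_1(s)=M\epsilon\bigl(\cosh(s/M)-1\bigr),\qquad
\varphi_2(s)=-M\log\cos(\epsilon s/M),
\]
with $\varphi_2(s)=+\infty$ for $|s|\ge\pi M/(2\epsilon)$. Whenever $|\varphi_k'(s)|\le B$,
\begin{equation}\label{taylor}
\varphi_k(s+1)-\varphi_k(s)-\varphi_k'(s)\le\bigl(\epsilon^k+|\varphi_k'(s)|^k\bigr)/M .
\end{equation}
Moreover, $B|s|-\varphi_k(s)\le E_k$ for all $s$, where $E_1=BM\operatorname{arsinh}(B/\epsilon)$ and $E_2=\pi BM/(2\epsilon)$.
\end{lemma}
\begin{proof}
By Taylor's formula, \eqref{taylor} holds if $\varphi_k''$ is at most twice its right side on $[s,s+1]$. On this interval,
\[
\varphi_1''\le e^{1/M}\epsilon\cosh(s/M)/M\le2(\epsilon+|\varphi_1'(s)|)/M.
\]
For $k=2$, let $w(s)=\cos(\epsilon s/M)/\epsilon$. This function is $1/M$-Lipschitz, and $M\varphi_2''=w^{-2}=\epsilon^2+(\varphi_2')^2$. Our assumptions give $w(s)\ge1/(2B)\ge4/M$. Hence $w\ge\frac34w(s)$ on $[s,s+1]$, and there $\varphi_2''\le\frac{16}{9}\varphi_2''(s)$.

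Finally, $\varphi_k\ge0$. The maximum of $B|s|-\varphi_1(s)$ occurs at $|s|=M\operatorname{arsinh}(B/\epsilon)$, and $\varphi_2$ is finite only for $|s|<\pi M/(2\epsilon)$.
\end{proof}

For a polyhedral $W$, let $B\ge1$ bound $|(q-r)\cdot v|$ whenever $q,r\in\Gamma$ and $v$ is a step $v_{ay}$ or a coordinate vector.

\begin{theorem}[Finite-budget comparison]\label{comparison}
There are constants $C_0,C_1$ such that the following hold for all $T\ge2$.

(a) If $W$ is a polyhedral subsolution, then
\[
-\log P^*(T)\ge T\,W(0,1)-\min\{C_1\log T,\;C_0T^{1/3}\}.
\]

(b) If $W$ is a polyhedral supersolution, then
\[
-\log P^*(T)\le T\,W(0,1)+C_0T^{1/3}.
\]
The constant $C_1$ depends on the instance and on $W$. The constant $C_0$ depends only on $m$, $K$, $|\mathcal Y|$, $B$, the number of polytopes $D^\pm W(z)$ and their numbers of facets.
\end{theorem}
\begin{proof}
Put $W_T(z)=TW(z/T)$. It satisfies the same inequality at $t=0$ as $W$, and has the same sub- and superdifferentials.

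(a) Apply Lemma~\ref{slack}(a) to each nonempty superdifferential, and let $\mathcal R$ be the union of the resulting sets. Fix $k\in\{1,2\}$. Let $M$ be the maximum of $8B$ and the resulting constants $M_k$, and write $\varphi=\varphi_k$.

Let $J$ contain one index $j=(r,a,y)$ for each element of $\mathcal R\times\mathcal A\times\mathcal Y$, with $r_j=r$ and $v_j=v_{ay}$. Add $m+1$ indices for which $v_j$ runs through the coordinate vectors and $r_j\in\Gamma$ is arbitrary. The linear map $As=\sum_js_jv_j$ from $\R^J$ to $\R^{m+1}$ is then onto. Define
\begin{equation}\label{conv}
\widetilde W(z)=\max_{s\in\R^J}\bigl\{W_T(z-As)+g(s)\bigr\},\qquad
g(s)=\sum_j\bigl(s_j\,r_j\cdot v_j-\varphi(s_j)\bigr).
\end{equation}

\emph{Size of the regularization.} We have $W_T(z-As)-W_T(z)=-\bar q\cdot As$ for some $\bar q\in\Gamma$. So the expression in braces is at most $W_T(z)+\sum_j(B|s_j|-\varphi(s_j))$. The maximum is therefore attained at a point where $g$ is smooth, and
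\begin{equation}\label{close}
W_T\le\widetilde W\le W_T+|J|E_k .
\end{equation}

\emph{The gradient at a maximizer.} Fix $z$ and a maximizer $s$. Varying $s$ along $\ker A$ shows that $\nabla g(s)=A^\top q$ for some $q$. Varying it along a linear right inverse of $A$ then shows that $q\in D^+W_T(z-As)$. In coordinates,
\begin{equation}\label{foc}
\varphi'(s_j)=(r_j-q)\cdot v_j\qquad(j\in J).
\end{equation}
In particular $|\varphi'(s_j)|\le B$.

\emph{One step.} To bound $\widetilde W(z+v_j)$, use the same $s$ with $s_j$ increased by one. The argument of $W_T$ does not change, so \eqref{taylor} and \eqref{foc} give
\[
\widetilde W(z+v_j)\ge\widetilde W(z)+q\cdot v_j-\frac{\epsilon^k+|(q-r_j)\cdot v_j|^k}{M}.
\]
Choose $a$ and $r$ for this $q$ as in \eqref{subslack}, and use the indices $j=(r,a,y)$. We obtain
\[
\sum_ye^{-\widetilde W(z+v_{ay})}\le e^{-\widetilde W(z)+\epsilon^k}.
\]

\emph{Iteration.} By \eqref{close}, $u(x,0)\le\exp(-\widetilde W(x,0)+|J|E_k)$. Induction in \eqref{dp} gives
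\[
u(x,n)\le\exp\bigl(-\widetilde W(x,n)+|J|E_k+n\epsilon^k\bigr).
\]
Hence $-\log u(0,T)\ge TW(0,1)-|J|E_k-T\epsilon^k$. Take $\epsilon=1/T$ when $k=1$ and $\epsilon=T^{-1/3}$ when $k=2$, and apply Fact~\ref{bayes}. For $k=2$, both $|J|$ and $M$ are bounded in terms of the stated quantities.

(b) Let $\mathcal R$ contain the points of Lemma~\ref{slack}(b), one for each action and each nonempty subdifferential. Take $M=2(1+B)^2\ge8B$ and $\varphi=\varphi_2$. In \eqref{conv}, replace the maximum by a minimum and $-\varphi$ by $+\varphi$. Then $W_T-|J|E_2\le\widetilde W\le W_T$.

As above, a minimizer yields $q\in D^-W_T(z-As)$ with $\varphi'(s_j)=(q-r_j)\cdot v_j$, and
\[
\widetilde W(z+v_j)\le\widetilde W(z)+q\cdot v_j+\frac{\epsilon^2+|(q-r_j)\cdot v_j|^2}{M}.
\]
By \eqref{superslack}, \emph{every} action satisfies $\sum_ye^{-\widetilde W(z+v_{ay})}\ge e^{-\widetilde W(z)-\epsilon^2}$. Also $u(x,0)\ge\exp(-\widetilde W(x,0)-|J|E_2)$. Induction gives $-\log u(0,T)\le TW(0,1)+|J|E_2+T\epsilon^2$. Take $\epsilon=T^{-1/3}$ and apply Fact~\ref{bayes}.
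\end{proof}

\subsection{Bounds from the Hopf relaxations}
Let $\Delta_{ij}$ be the edge of $\Delta$ joining vertices $i$ and $j$, and let $F_i=\{p\in\Delta:p_i=0\}$. Let $\mathcal C_-$ be the family of convex hulls of $\binom m2$ points, one from each edge. Let $\mathcal C_+$ be the family of convex hulls of $m$ points, one from each $F_i$. Define
\begin{equation}\label{LU}
L=\max_{C\in\mathcal C_-}\min_{p\in C}\{-H(p)\},\qquad
U=\min_{C\in\mathcal C_+}\max_{p\in C}\{-H(p)\}.
\end{equation}
The extrema exist by compactness. These two numbers are at least as strong as every bound produced by the constructions of \cite{mv}.

\begin{lemma}\label{reach}
Consider the value at $(0,1)$ of the Hopf or Hopf--Lax formula for a relaxation of \eqref{pde}.

(a) It is at most $L$ if the datum is replaced by a finite concave $f\le x_{(2)}$, or $H$ by a finite convex $\widetilde H\ge H$.

(b) It is at least $U$ if the datum is replaced by a finite convex $f\ge x_{(2)}$, or $H$ by $H^{**}$.
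\end{lemma}
\begin{proof}
We use $x_{(2)}=\min_{i\ne j}\max(x_i,x_j)=\max_i\min_{j\ne i}x_j$.

(a) For concave $f$ the value is $\inf_p\{h(p)-H(p)\}$, where $h(p)=\sup_x\{f(x)-p\cdot x\}$. By the minimax theorem,
\[
\min_{\Delta_{ij}}h=\sup_x\{f(x)-\max(x_i,x_j)\}\le0.
\]
As $h$ is convex, $h\le0$ on some $C\in\mathcal C_-$. The value is thus at most $\min_C(-H)\le L$.

For $\widetilde H$ the value is $\gamma=\inf_x\{\widetilde H^*(-x)+x_{(2)}\}$. Fenchel duality gives $\gamma\le\max_{\Delta_{ij}}(-\widetilde H)$ for every pair. By convexity, $H\le\widetilde H\le-\gamma$ on some $C\in\mathcal C_-$.

(b) For convex $f$ the value is $\sup_p\{-f^*(p)-H(p)\}$. We have $\min_{F_i}f^*=\sup_x\{\min_{j\ne i}x_j-f(x)\}\le0$. So $f^*\le0$ on some $C\in\mathcal C_+$, and the value is at least $\max_C(-H)\ge U$.

For $H^{**}$ the value is $\inf_x\{H^*(-x)+x_{(2)}\}$. If $i,j$ index the two smallest coordinates of $x$, the expression in braces is at least $\max_{\Delta_{ij}}(-H)$. This is at least $U$, because $\Delta_{ij}\in\mathcal C_+$.
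\end{proof}

\begin{corollary}\label{hopf}
Inequality \eqref{main} holds with $C_0=C_0(m,K,|\mathcal Y|,\beta)$.
\end{corollary}
\begin{proof}
Let $C^-$ and $C^+$ attain the extrema in \eqref{LU}. The function $\min_{p\in C^-}p\cdot x+Lt$ is a polyhedral subsolution, and $\max_{p\in C^+}p\cdot x+Ut$ is a polyhedral supersolution. Their sub- and superdifferentials are faces of $C^-\times\{L\}$ and $C^+\times\{U\}$, whose numbers of faces are bounded in terms of $m$. We may take $B=\max(1,\beta)$. Now apply Theorem~\ref{comparison}.
\end{proof}

\subsection{Optimality of the error terms}\label{sharp}
One family of instances shows that both terms on the left of \eqref{main} are needed.

\begin{theorem}[Failure of Chernoff's inequality]\label{failure}
There is an absolute constant $c>0$ with the following property. For each $0<\delta\le1/12$ there is an instance with
\[
m=3,\quad K\le14,\quad|\mathcal Y|=7,\quad\beta\le\log4,\quad L=U=e^*=\log(10/9),
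\]
such that for all $T\ge2$ and $0<d\le\sqrt T$,
\begin{equation}\label{excess}
e^{Te^*}P^*(T)\ge\frac{c}{\sqrt T}\exp\Bigl(\min\bigl\{d/4,\;c\,\delta^2Te^{-6\delta d}\bigr\}\Bigr).
\end{equation}
Consequently, for all sufficiently large $T$:

(a) if $\delta$ is fixed, then $P^*(T)\ge c\,T^{\frac1{48\delta}-\frac12}\,e^{-Te^*}$;

(b) if $\delta=T^{-1/3}$, then $P^*(T)\ge\exp(-Te^*+c'T^{1/3})$, for an absolute constant $c'>0$.
\end{theorem}
\begin{proof}
\emph{The instance.} There are three sensors. Sensor $k$ reports whether hypothesis $k$ is true, and is wrong with probability $1/5$. An action is a vector $a\in\R_+^3$ with $\sum_ka_k<1$. With probability $a_k$ it outputs the label $k$ and a reading of sensor $k$. Otherwise it outputs an erasure. If $a_k=0$, the two unused letters take a share of the erasure probability, which preserves full support. For $p\in\Delta$,
\[
e^{H_a(p)}=1-G_a(p),\qquad G_a(p)=\sum_ka_k\chi(p_k),\qquad\chi(s)=1-\frac{4^s+4^{1-s}}5.
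\]
We have $\chi(0)=0$, $\chi(1/3)<0.18$, $\max\chi=\chi(1/2)=1/5$ and $\chi''\le-1$. Also, $\chi$ is strictly increasing on $[0,1/2]$.

Let $\mathcal P$ consist of the three edge midpoints, the centre $p^0$ of $\Delta$, and the points $p^\pm=p^0\pm\delta(1,-1,0)$. The action set is the vertex set of
\[
\Pi=\{a\in\R^3_+:\ G_a(r)\le1/10\ \text{ for all }r\in\mathcal P\}.
\]
The midpoint constraints read $a_i+a_j\le1/2$, so $\sum_ka_k\le3/4$. The three-dimensional polytope $\Pi$ has at most $9$ facets, and hence at most $14$ vertices.

\emph{The exponent.} Put $\gamma=\log(10/9)$. On $\Delta_{12}$ we have $G_a\le(a_1+a_2)/5\le1/10$, so $U\le\gamma$.

Next let $p$ lie in the triangle spanned by the midpoints, so that all $p_k\le1/2$. Suppose that $\max_{a\in\Pi}G_a(p)<1/10$. Linear programming duality gives weights $\lambda_r\ge0$ with $\sum_{r\in\mathcal P}\lambda_r<1$ such that, for every $k$,
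\[
\chi(p_k)\le\sum_r\lambda_r\chi(r_k)\le\chi\Bigl(\sum_r\lambda_rr_k\Bigr).
\]
The second inequality uses concavity and $\chi(0)=0$. Thus $p_k\le\sum_r\lambda_rr_k$, and summing over $k$ gives a contradiction. So $L\ge\gamma$, and Corollary~\ref{hopf} yields $L=U=e^*=\gamma$.

\emph{A bound from one pair.} Restricted to hypotheses $i$ and $j$, an action is informative with probability $a_i+a_j\le1/2$. It can therefore be simulated from one use of a fixed channel that erases with probability $1/2$ and is otherwise binary symmetric with crossover $1/5$.

Use $x_{(2)}\le\max(x_i,x_j)$ and data processing. Then tilt the fixed channel to the normalized geometric mean of its two laws. This gives
\[
u(x,n)\ge e^{-(x_i+x_j)/2-\gamma n}\;\mathbb E\exp\bigl(-\tfrac12|x_i-x_j+S_n\log4|\bigr),
\]
where $S_n$ is a random walk with steps $-1,0,1$ of probabilities $\frac29,\frac59,\frac29$. Suppose that $T/2\le n\le T$ and $|x_i-x_j|\le3\sqrt T+\log4$. By the local central limit theorem, the expectation is then at least $c_1/\sqrt T$ for an absolute constant $c_1>0$.

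Let $\bar x$ be the mean of the coordinates of $x$, and set
\[
\xi(x)=\max_kx_k-\bar x,\qquad
\Psi(x)=\tfrac12\bigl(e^{-p^+\cdot x}+e^{-p^-\cdot x}\bigr)=e^{-\bar x}\cosh\bigl(\delta(x_1-x_2)\bigr).
\]
Any two coordinates differ by at most $3\xi$, so $\Psi\le e^{-\bar x+\xi/4}$. The two smallest coordinates have mean $\bar x-\xi/2$. Applying the bound to this pair gives, in the same range of $n$ and $x$,
\begin{equation}\label{pair}
u(x,n)\ge\frac{c_1}{\sqrt T}\,e^{-\gamma n}\,\Psi(x)\,e^{\xi(x)/4}.
\end{equation}

\emph{No action is optimal at both $p^+$ and $p^-$.} Since $\chi''\le-1$,
\[
\tfrac12\bigl(G_a(p^+)+G_a(p^-)\bigr)\le G_a(p^0)-(a_1+a_2)\delta^2/2\le\tfrac1{10}-\tfrac{\delta^2}{40}.
\]
The last step is clear if $a_1+a_2\ge1/20$. Otherwise it follows from $G_a(p^0)\le0.55\cdot0.18=0.099$.

Both $G_a(p^\pm)$ are at most $1/10$. Therefore, for every action,
\[
\sum_y\Psi(x+\ell_{ay})=\tfrac12\sum_\pm e^{-p^\pm\cdot x}\bigl(1-G_a(p^\pm)\bigr)
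\ge\tfrac9{10}\Psi(x)+\tfrac{\delta^2}{40}\min_\pm e^{-p^\pm\cdot x}.
\]
The minimum is at least $\Psi(x)e^{-6\delta\xi(x)}$. With $\kappa=\delta^2e^{-6\delta d}/36$, we get
\begin{equation}\label{growth}
\sum_y\Psi(x+\ell_{ay})\ge e^{-\gamma}(1+\kappa)\Psi(x)\qquad\text{whenever }\xi(x)<d.
\end{equation}

\emph{Stopping.} Follow a policy that is optimal in \eqref{dp}. Stop when $\xi(X)\ge d$, or after $\lfloor T/2\rfloor$ steps if that comes first. Let $\Omega$ be the set of stopped words. Since $\Psi(0)=1$, iterating \eqref{growth} gives
\[
\sum_{\omega\in\Omega}\Psi(X(\omega))\,e^{\gamma|\omega|}(1+\kappa)^{-|\omega|}\ge1.
\]
One step changes a difference of coordinates by at most $\log4$, so \eqref{pair} applies at each stopped word. Each such word has $\xi\ge d$ or length $\lfloor T/2\rfloor$. Hence
\[
u(0,T)=\sum_{\omega\in\Omega}u(X(\omega),T-|\omega|)
\ge\frac{c_1}{\sqrt T}\,e^{-\gamma T}\min\bigl\{e^{d/4},(1+\kappa)^{\lfloor T/2\rfloor}\bigr\}.
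\]
Fact~\ref{bayes} now gives \eqref{excess}. For (a) take $d=(\log T)/(12\delta)$, and for (b) take $d=T^{1/3}$.
\end{proof}

\begin{remark}
In these instances, any two of the hypotheses can be told apart with error at most $e^{-Te^*}$. The third hypothesis leaves the exponent unchanged, yet multiplies the optimal error by an arbitrarily high power of $T$. Without control, the union bound limits this effect to a constant factor.
\end{remark}

The term on the right of \eqref{main} is needed even for a fixed instance, so Theorem~\ref{comparison}(b) has no logarithmic version. An elementary example shows this.

\begin{proposition}
There is an instance with $m=2$, $K=3$ and $L=U=e^*$ such that $P^*(T)\le\exp(-Te^*-cT^{1/3})$ for some $c>0$ and all large $T$.
\end{proposition}
\begin{proof}
Let action $0$ be a binary symmetric channel with crossover $1/5$. Let the other two actions have the laws $\mathrm{Bern}(1/2)$ and $\mathrm{Bern}(1/5)$ under the two hypotheses, in the two possible orders. For these two actions, the derivative of $H_a$ along $\Delta$ at $p^0=(\frac12,\frac12)$ is a nonzero multiple of $\log(125/128)$. We may therefore label them $\pm$ so that $H_\pm$ is minimized on $\Delta$ at $p^\pm=p^0\pm\theta(1,-1)$, with $\theta>0$.

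An erasure of probability $\eta$ changes $e^{H_a}$ to $\eta+(1-\eta)e^{H_a}$, and so does not move the minimizer. Give each action a positive erasure probability such that all three minima equal the same number $-\gamma<0$. Then $L=U=e^*=\gamma$.

Play action $0$ until $\pm(X_1-X_2)\ge d$, and from then on play action $\pm$. Since $x_{(2)}\ge p\cdot x$ for every $p\in\Delta$, at the switch we have
\[
u(x,n)\le e^{-p^\pm\cdot x-\gamma n}\le e^{-p^0\cdot x-\gamma n-\theta d}.
\]
Up to the switch, the weights $e^{-p^0\cdot X(\omega)+\gamma|\omega|}$ define a probability law under which $X_1-X_2$ is a nondegenerate symmetric random walk. Hence $u(0,T)\le e^{-\gamma T}(e^{-\theta d}+Q)$, where $Q$ is the probability that this walk stays in $(-d,d)$ for $T$ steps.

By the central limit theorem, there is $C$ such that for $d\ge1$ the walk exits within $\lceil Cd^2\rceil$ steps with probability at least $1/2$, from any starting point. So $Q\le2^{-\lfloor T/\lceil Cd^2\rceil\rfloor}$. Take $d=T^{1/3}$ and apply Fact~\ref{bayes}.
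\end{proof}

\section{Conclusion}
The Hopf relaxations of \eqref{pde} give finite-budget bounds, but the two directions behave differently. On a fixed instance, a concave relaxation loses at most a polynomial factor, while a convex one can lose a factor $\exp(cT^{1/3})$. Uniformly over instances of a given size with bounded likelihood ratios, both lose at most $\exp(O(T^{1/3}))$. All of these orders are attained.

Theorem~\ref{comparison} also gives
\[
-O(\log T)\le-\log P^*(T)-Te^*\le O(T^{1/3})
\]
for every instance whose exponent is attained by both a polyhedral subsolution and a polyhedral supersolution, convex or not. We have not determined whether this estimate holds for all instances.

\end{document}
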